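\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Repeated Matchings That Are Almost Envy-Free\\ After Every Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the repeated matching model of Caragiannis and Narang, $n$ items are matched to $n$ agents in every round, and the value of an item to an agent depends on how many times she has used it. We ask for fairness after every round, rather than only after the last one. For all valuations in this model, which may be heterogeneous, non-monotone, and of either sign, we construct a single infinite sequence of matchings with the following property. After every round, the envy of any agent for any other can be removed by swapping $O(\log^2 n)$ items between their bundles. For goods, every prefix is also envy-free up to $O(\log^2 n)$ goods. The bound depends neither on the number of rounds nor on the magnitudes of the values. We do not know whether it is tight. We also determine the cost of adding efficiency when the values lie in $[0,1]$ and do not depend on history. In the worst case over all numbers of agents, the least envy that a fractionally Pareto-efficient sequence can maintain throughout $T$ rounds is $\Theta(\log T)$.
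\end{abstract}

\section{Introduction}
When the same indivisible items are assigned again and again, an agent who does badly in one round can be compensated in another. \citet{CN24} introduced a model of such situations in which experience matters. There are $n$ agents and $n$ items, each round is a perfect matching, and agent $i$ obtains value $v_i(g,k)$ the $k$-th time she gets item $g$. Values can rise as she learns to use the item and fall as she exhausts it. For a number of rounds $T$ that is given in advance, Caragiannis and Narang look for bundles that are envy-free up to one good (EF1) or, when values can be negative, up to one swap (swapEF).

A guarantee about round $T$ says nothing about the earlier rounds. Take their example of laboratories that share research facilities. An arrangement of this kind usually has no fixed end, and a laboratory that has been treated badly for months is not helped by a promise about next year. Solving the problem separately for each $T$ does not help either, because the solution for $T$ rounds need not extend to the one for $T+1$ rounds. We would like one schedule that is fair whenever it is inspected or stopped.

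History dependence makes this hard, since the schedule itself determines what the items will be worth later. A natural remedy is to give every item to every agent once in each block of $n$ rounds. All bundles then coincide at the end of each block. In the middle of a block, however, two bundles can differ in $\lfloor n/2\rfloor$ items. Rotating the items in a random cyclic order reduces the envy to $O(\sqrt{n\log n})$ times the range of the values in the block. We are not aware of a better published guarantee that holds after every round in this model.

\subsection{Our Contribution}
We bring this dependence on $n$ down from polynomial to polylogarithmic. Every instance has an infinite repeated matching that is envy-free up to $O(\log^2n)$ swaps after every round (Theorem~\ref{thm:main}). For goods, it is also envy-free up to $O(\log^2n)$ goods. There is no condition on $n$, on the round, or on the numbers $v_i(g,k)$. The algorithm is randomized and uses an expected polynomial number of operations on real numbers per round. To plan a block of $n$ rounds, it only needs each agent's value for her next use of each item.

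The result cannot be obtained by making all bundles in a block look equal to everyone, because some agent may be forced to see a gap of $\Omega(\sqrt n)$. Instead, we exploit the agents' disagreements. We build a fractional schedule in which agent $i$ prefers her own share to that of agent $j$ by a margin that is, up to a small loss, \emph{quadratic} in the distance between their preferences. We then round it so that the error in this comparison is \emph{linear} in the same distance. Agents with different preferences are protected by the margin, and agents with similar preferences see little error.

We then turn to efficiency. With history-dependent valuations, a two-agent example shows that Pareto-efficiency is incompatible with EF1 and with swapEF, even in the last round alone. With constant valuations, fractional Pareto-efficiency can force $\Omega(n)$ swaps in some round (Theorem~\ref{thm:linear}). If we measure the amount of envy instead, we get a tight answer. For constant valuations in $[0,1]$, there is a sequence that, after every round $t$, is fractionally Pareto-efficient and has envy at most $2+\log_2t$ (Theorem~\ref{thm:upper}). Conversely, for all large $T$, there is such an instance in which fractional Pareto-efficiency forces envy $\Omega(\log T)$ within $T$ rounds (Theorem~\ref{thm:lower}).

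Our main theorem has two limitations. It allows more than one item, so it does not answer the question of \citet{CN24} about exact EF1 for a fixed $T$. Also, all our lower bounds on envy assume efficiency, so they do not show that $O(\log^2n)$ is best possible.

\subsection{Related Work}
EF1 originates in the work of \citet{LMMS04} and \citet{B11}. \citet{CN24} obtain EF1 (for goods) and swapEF in the last round when the valuations are identical or $T\bmod n\in\{0,1,2,n-1\}$, and swapEF also when $T\bmod n=n-2$. Like their algorithms, ours keeps the numbers of copies of the items nearly equal. The extension of swapEF to several swaps appears in \citet{CRDS26}. They show that, for arbitrary set functions, no fixed number of swaps suffices even in a single allocation.

Fairness at all times has been studied for values that do not depend on past use. The closest work is that of \citet{AS26}, who look for Latin squares whose prefixes are approximately proportional in an ordinal sense. They show that their sufficient condition for proportionality up to one item cannot be met for large $n$, and they announce a guarantee with $O(\log n)$ items. Proportionality is one constraint on each bundle, whereas envy-freeness exposes each bundle to the valuations of all agents. \citet{LNT25} study the egalitarian objective in repeated matchings, also after every round. \citet{GKP20} maintain EF1 in two-sided markets, mainly for symmetric binary values. Without the matching constraint, \citet{ILNN24} study repeated allocations of the same items. When arbitrary goods arrive over time, EF1 at all times can be impossible \citep{HPPZ19}, and it conflicts with Pareto-efficiency already for two agents \citep{ELLNT25}. \citet{CES24} rule out its ordinal version even when all days are identical.

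Our proofs borrow several ideas. \citet{ZP20} use strict envy-freeness of a fractional allocation to absorb noise in online fair division. The scores that produce our margin are a box-constrained variant of the spherical scoring rule (see \citealp{GR07}). Our rounding step adapts the sub-isotropic rounding of \citet{BG17} and \citet{B19}, with a deterministic walk in the style of \citet{LRR17}. The results on efficiency rely on the equilibria of \citet{HZ79}, on matrix rounding \citep{BCKM13} combined with the classical technique of repeated halving, and on the discrepancy bound of \citet{S72}.

\subsection{Roadmap}
Section~\ref{sec:prelim} contains the definitions. We prove the main theorem in Section~\ref{sec:fair} and study efficiency in Section~\ref{sec:eff}. Section~\ref{sec:open} lists open problems.

\section{Notation and Preliminaries}\label{sec:prelim}
An instance consists of a set $\A$ of $n\ge2$ agents, a set $\G$ of $n$ items, and a value $v_i(g,k)\in\R$ for every agent $i$, item $g$, and integer $k\ge1$. A \emph{bundle} is a multiset of items. If item $g$ has multiplicity $N(B,g)$ in bundle $B$, then
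\[v_i(B)=\sum_{g\in\G}\sum_{k=1}^{N(B,g)}v_i(g,k).\]
The items are \emph{goods} if all values are non-negative. The valuations are \emph{constant} if $v_i(g,k)=v_i(g)$ for all $k$. A \emph{repeated matching} is a finite or infinite sequence of perfect matchings between $\A$ and $\G$. We write $A_i(t)$ for the bundle that agent $i$ collects in the first $t$ rounds. The \emph{envy} of $i$ for $j$ after round $t$ is $v_i(A_j(t))-v_i(A_i(t))$. Unions and differences of bundles add and subtract multiplicities.

\begin{definition}[EF$c$ and $c$-swapEF]
The bundles $(A_i)_{i\in\A}$ are \emph{EF$c$} if for all agents $i,j$ there is $P\subseteq A_j$ with $|P|\le c$ and $v_i(A_i)\ge v_i(A_j\setminus P)$. They are \emph{$c$-swapEF} if for all $i,j$ there are $P\subseteq A_j$ and $Q\subseteq A_i$ with $|P|=|Q|\le c$ and
\[v_i((A_i\setminus Q)\cup P)\ge v_i((A_j\setminus P)\cup Q).\]
\end{definition}
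\noindent For $c=1$, these are the notions EF1 and swapEF of \citet{CN24}.

A \emph{Latin square} is a repeated matching with $n$ rounds in which every agent gets every item exactly once. For a Latin square, we write $B_i^t$ for the set of items that agent $i$ gets in the first $t$ rounds.

Throughout, $[k]=\{1,\dots,k\}$ and $L=\lceil\log_2n\rceil$. The indicator vector of a set $U$ is $\one_U$, we put $u(U)=u\cdot\one_U$, and $\|\cdot\|$ is the Euclidean norm. The row of agent $i$ in a matrix $x\in\R^{\A\times\G}$ is $x_i$. All constants hidden in asymptotic notation are absolute. Running times count arithmetic operations, comparisons, roots, and exponentials of real numbers at unit cost.

\section{Computing Repeated Matchings That Stay Fair}\label{sec:fair}
This section is devoted to our main result.

\begin{theorem}\label{thm:main}
There is a bound $c=O(\log^2n)$ such that every instance with $n$ agents has an infinite repeated matching that is $c$-swapEF after every round. If the items are goods, it is also EF$c$ after every round. For every integer $q\ge0$, the rounds $qn+1,\dots,qn+n$ can be computed from the values $v_i(g,q+1)$ alone, in expected time polynomial in $n$.
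\end{theorem}

We derive it from the following statement about additive valuations.

\begin{theorem}\label{thm:latin}
There is a bound $c=O(\log^2n)$ such that, given vectors $u_i\in\R^\G$ for $i\in\A$, a Latin square with the following property can be computed in expected polynomial time. For every $t\in[n]$ and all agents $i,j$, there are $P\subseteq B_j^t\setminus B_i^t$ and $Q\subseteq B_i^t\setminus B_j^t$ with $|P|=|Q|\le c$ and
\begin{equation}\label{eq:goal}
u_i(B_i^t\setminus Q)\ge u_i(B_j^t\setminus P).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the rounds $qn+1,\dots,qn+n$, use the Latin square of Theorem~\ref{thm:latin} for $u_i(g)=v_i(g,q+1)$. Let $S$ be the bundle with $q$ copies of every item. Then $A_j(qn+t)=S\cup B_j^t$, and $v_i(S\cup B)=v_i(S)+u_i(B)$ for every set $B\subseteq\G$.

Suppose that $i$ envies $j$ after round $qn+t$, and take $P,Q$ as in \eqref{eq:goal}. Since $u_i(B_j^t)>u_i(B_i^t)$, we have $u_i(P)>u_i(Q)$. Neither $(B_i^t\setminus Q)\cup P$ nor $(B_j^t\setminus P)\cup Q$ contains an item twice. Hence, adding $u_i(P)>u_i(Q)$ to \eqref{eq:goal} shows that the swap removes the envy. For goods, $u_i(Q)\ge0$, so \eqref{eq:goal} also gives $u_i(B_i^t)\ge u_i(B_j^t\setminus P)$.
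\end{proof}

The one-sided nature of envy is essential here. Let $n$ be a power of two and let the $u_i$ be the rows of a Hadamard matrix. After $n/2$ rounds of any Latin square, each item lies in half of the bundles, so some two bundles $B,B'$ have a symmetric difference of size at least $n/2$. Then $\sum_i(u_i(B)-u_i(B'))^2\ge n^2/2$, and some agent sees a gap of at least $\sqrt{n/2}$ between them.

We now prove Theorem~\ref{thm:latin}. For each agent $i$, fix a \emph{ranking} of the items by non-increasing $u_i$. A vector is \emph{$i$-monotone} if it lies in $[0,1]^\G$ and is non-increasing along this ranking. Such a vector is a non-negative combination of indicators of prefixes of the ranking, with total weight at most $1$.

\subsection{Turning Disagreement into a Margin}
The swaps will take care of the items that an agent ranks very high or very low, so we truncate her values. For an integer $1\le r\le n/2$, let $\underline u$ and $\overline u$ be the $r$-th smallest and the $r$-th largest entry of $u_i$. Define $w_i^r\in[0,1]^\G$ by
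\begin{equation}\label{eq:trunc}
\min\{\overline u,\max\{\underline u,u_i(g)\}\}=\underline u+(\overline u-\underline u)\,w_i^r(g),
\end{equation}
with $w_i^r=0$ if $\overline u=\underline u$. This vector is $i$-monotone. The next lemma gives each agent one vector of \emph{scores} that works for all truncations at once.

\begin{lemma}\label{lem:scores}
There is an absolute constant $C_1$ for which the following holds. One can find vectors $z_i\in[0,1]^\G$ for $i\in\A$, all with the same coordinate sum, such that for all agents $i,j$ and all integers $1\le r\le n/2$, some $j$-monotone vector $f_{ij}^r$ satisfies
\[w_i^r\cdot(z_i-z_j)\ \ge\ \frac{\|w_i^r-f_{ij}^r\|^2}{C_1L}-6r.\]
All these vectors can be computed in polynomial time.
\end{lemma}

\begin{proof}
For $s\in[n-1]$, let $m(s)=\min\{s,n-s\}$. Consider the sequence $s_1=1$, $s_{l+1}=s_l+\lceil s_l/16\rceil$. The set $\Sc$ of \emph{scales} consists of its terms $s_l\le n/2$ and their reflections $n-s_l$. Then $|\Sc|=O(L)$, and for every $k\in[n-1]$ we can fix a scale $s(k)$ with $|k-s(k)|<m(s(k))/16$.

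For each scale $s$, let $y_i^s$ maximize $u_i\cdot y$ over the set
\[\Big\{y\in[0,1]^\G:\ \sum_gy(g)=s,\ \ \|y\|^2\le s-m(s)/16\Big\}.\]
The last constraint is equivalent to $\sum_gy(g)(1-y(g))\ge m(s)/16$. The uniform vector satisfies it strictly, because $s(n-s)/n\ge m(s)/2$. The set is invariant under permutations of the coordinates, so we can take $y_i^s$ to be $i$-monotone. The scores are
\[z_i=\frac1{|\Sc|}\sum_{s\in\Sc}y_i^s.\]
To compute $y_i^s$, try all possibilities for its numbers of ones and zeros. On the remaining coordinates, maximize the linear objective over the intersection of the ball with the hyperplane, taking its center if $u_i$ is constant there. Keep the best feasible candidate and sort it.

Fix $i,j,r$ and write $w=w_i^r$. If $w=0$, take $f_{ij}^r=0$. Otherwise, number the items $1,\dots,n$ by the ranking of $i$. Let $u$ be the positive affine transformation of $u_i$ with $u(r)=1$ and $u(n+1-r)=0$. It has the same maximizers as $u_i$, and it agrees with $w$ in the positions $r,\dots,n+1-r$. The \emph{gaps} $\Delta_k=w(k)-w(k+1)$, for $k\in[n-1]$, are non-negative and sum to $1$, and $w=\sum_k\Delta_k\one_{[k]}$.

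Call a scale $s$ \emph{large} if $m(s)\ge2r$ and \emph{small} otherwise. Fix a large scale and write $m=m(s)$, $y=y_i^s$, and $y'=y_j^s$. By the Karush--Kuhn--Tucker conditions, there are $\beta\in\R$ and $\gamma_s\ge0$ such that
\begin{equation}\label{eq:kkt}
u(g)>\beta+\gamma_sy(g)\ \Rightarrow\ y(g)=1,\qquad u(g)<\beta+\gamma_sy(g)\ \Rightarrow\ y(g)=0,
\end{equation}
and the quadratic constraint is tight if $\gamma_s>0$. We proceed in three steps.

\paragraph{The multipliers have a bounded sum.}
Let $k_1=s-\lfloor m/2\rfloor$ and $k_2=s+1+\lfloor m/2\rfloor$. Since $s$ is large, $r\le k_1<k_2\le n+1-r$. We have $\sum_{g\ge k_1}y(g)\ge m/2$ and $\sum_{g\le k_2}(1-y(g))\ge m/2$. If $\gamma_s>0$, then $\sum_gy(g)(1-y(g))=m/16$, so the monotonicity of $y$ forces $y(k_1)\ge7/8$ and $y(k_2)\le1/8$. By \eqref{eq:kkt}, $u(k_1)-u(k_2)\ge3\gamma_s/4$. Hence, whether or not $\gamma_s>0$,
\[\gamma_s\le\frac43\sum_{k:\,|k-s|\le m(s)/2}\Delta_k\le\frac43.\]
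A given $k$ appears in this sum only if $2m(k)/3\le m(s)\le2m(k)$, which holds for $O(1)$ scales. Thus $\sum_{s\text{ large}}\gamma_s\le\Gamma$ for an absolute constant $\Gamma\ge1$.

\paragraph{Each large scale gives a margin.}
Let $\nu(g)=w(g)-\beta-\gamma_sy(g)$. For $r\le g\le n+1-r$, condition \eqref{eq:kkt} gives $\nu(g)(y(g)-y'(g))\ge0$. We claim that this product is at least $-\gamma_s$ for all other items.

Let $g<r$, so that $w(g)=u(r)\le u(g)$. If $\nu(g)>0$, then $y(g)=1$ and the product is non-negative. Otherwise, note that $y(r)>0$ because $r\le s$. So $u(r)\ge\beta$ and $-\gamma_s\le\nu(g)\le0$. Now let $g>n+1-r$, so that $w(g)=u(n+1-r)\ge u(g)$. If $\nu(g)<0$, then $y(g)=0$ and the product is non-negative. Otherwise, $y(n+1-r)<1$ gives $w(g)\le\beta+\gamma_s$, and so $0\le\nu(g)\le\gamma_s$. This proves the claim.

The vectors $y$ and $y'$ have the same sum, and $\gamma_s(\|y\|^2-\|y'\|^2)\ge0$. Therefore
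\[w\cdot(y-y')=\gamma_s\,y\cdot(y-y')+\nu\cdot(y-y')\ge\frac{\gamma_s}2\|y-y'\|^2-2r\gamma_s.\]
For a small scale, we simply use $w\cdot(y_i^s-y_j^s)\ge-m(s)\ge-2r$. With $D=\sum_{s\text{ large}}\gamma_s\|y_i^s-y_j^s\|^2$, averaging over all scales gives
\begin{equation}\label{eq:margin}
w\cdot(z_i-z_j)\ge\frac D{2|\Sc|}-3r.
\end{equation}

\paragraph{The margin controls the distance to a $j$-monotone vector.}
Suppose that $s(k)$ is our large scale $s$. If $y(k)=1$, then $\sum_gy(g)(1-y(g))\le s-k<m/16$. If $y(k+1)=0$, then this sum is at most $k-s<m/16$. Both are impossible, so $1>y(k)\ge y(k+1)>0$. As $k_1\le k<k_2$, condition \eqref{eq:kkt} gives $\Delta_k=\gamma_s(y(k)-y(k+1))$.

For $\tau\in[0,1]$, let $\psi_s(\tau)$ be $\gamma_s$ times the length of $[0,\tau]\cap\bigcup_{k:\,s(k)=s}[y(k+1),y(k)]$. The function $\psi_s$ is non-decreasing and $\gamma_s$-Lipschitz, and its maximum is $\sum_{k:\,s(k)=s}\Delta_k$. Applied coordinatewise, it satisfies $\psi_s(y_i^s)=\sum_{k:\,s(k)=s}\Delta_k\one_{[k]}$. Define
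\[f_{ij}^r=\sum_{s\text{ large}}\psi_s(y_j^s)+\sum_{k>n/2:\ s(k)\text{ small}}\Delta_k\one_\G.\]
This vector is $j$-monotone. If $s(k)$ is small, then $m(k)<3r$. Hence $w-f_{ij}^r$ is the sum of $\sum_{s\text{ large}}(\psi_s(y_i^s)-\psi_s(y_j^s))$ and a vector in $[-1,1]^\G$ that is supported on the first $3r$ and the last $3r$ items. By the Cauchy--Schwarz inequality,
\[\|w-f_{ij}^r\|^2\le2\Big(\sum_{s\text{ large}}\gamma_s\|y_i^s-y_j^s\|\Big)^2+12r\le2\Gamma D+12r.\]
Together with \eqref{eq:margin}, this gives $w\cdot(z_i-z_j)\ge\|w-f_{ij}^r\|^2/(4\Gamma|\Sc|)-6r$, as required.
\end{proof}

\subsection{Rounding to a Latin Square}
We build the Latin square by repeatedly splitting regular bipartite graphs in two. A split must be very accurate on each agent's own ranking, and about as accurate as independent rounding in the eyes of the other agents. We express the second requirement through a potential.

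Let $H\subseteq\A\times\G$ be a set of edges and let $H_j$ be the set of its edges at agent $j$. A \emph{test} for $j$ is a function on $[0,1]^H$ of the form
\[\varphi(y)=\kappa\prod_{e\in H_j}\ell_e(y_e)^{1/6},\]
where $\kappa>0$ and each $\ell_e$ is an affine function with $\ell_e>0$ and $|\ell_e'/\ell_e|\le2$ on $[0,1]$.

\begin{lemma}\label{lem:split}
Let $x\in[0,1]^H$ have an integer sum at every agent and every item, and let $\Phi$ be a non-empty sum of tests. In time polynomial in $n$ and the number of tests, one can find $Y\in\{0,1\}^H$ with the same sums at all agents and items, such that $\Phi(Y)\le(1+1/n)\Phi(x)$ and
\[\Big|\sum_{(j,g)\in H_j:\ g\in U}(Y_{jg}-x_{jg})\Big|\le11L\]
for every agent $j$ and every prefix $U$ of her ranking.
\end{lemma}

\begin{proof}
We move a point $y$ from $x$ to a vertex of the cube. An edge $e$ is \emph{live} if $0<y_e<1$, and only live coordinates move. We preserve the sum at every agent and item, so none of them ever has exactly one live edge.

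To \emph{regroup} an agent with $k>0$ live edges is to divide these edges into $\max\{1,\lfloor k/6\rfloor\}$ groups of at most $11$ edges each, taking them consecutively in the order of her ranking. We regroup her at the start, and again whenever her number of live edges has fallen to at most half of what it was at her last regrouping. Thus an agent who currently has $k>0$ live edges has at most $\max\{1,k/3\}$ groups.

Every move will preserve the sum on every group. Between two regroupings of agent $j$, a prefix of her ranking cuts at most one group, so its sum changes by at most $11$ in total. There are at most $L$ such periods. This gives the bound on prefixes.

Suppose that there are $F>0$ live edges. Call an agent \emph{heavy} if she has at least three live edges, and let $F'$ be the number of live edges at heavy agents. Let $W$ be the space of directions that are supported on live edges and sum to zero at every item and on every group. It is defined by at most $F/2$ item equations and at most $(F-F')/2+F'/3$ group equations. The two families of equations have the same sum. Hence
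\begin{equation}\label{eq:dim}
\dim W\ge F'/6+1.
\end{equation}

We claim that the second derivative of $\Phi$ at $y$ is non-positive along some non-zero $\delta\in W$. For a test $\varphi$, let $b_e=\ell_e'/\ell_e(y_e)$ on the live edges of its agent, and $b_e=0$ elsewhere. Its second derivative along $\delta$ is
\[\frac{\varphi(y)}{36}\Big((b\cdot\delta)^2-6\sum_eb_e^2\delta_e^2\Big).\]
If the agent is not heavy, $b$ has at most two non-zero entries and this expression is non-positive. Let $M=\sum\varphi(y)\,bb^\top$, summed over the tests for heavy agents, and let $D$ be the diagonal part of $M$. These tests contribute $\delta^\top(M-6D)\delta/36$. After zero rows and columns are deleted, $D^{-1/2}MD^{-1/2}$ is positive semidefinite and has trace at most $F'$. So at most $F'/6$ of its eigenvalues exceed $6$. By \eqref{eq:dim}, there is a non-zero $\delta\in W$ for which $D^{1/2}\delta$ is orthogonal to the corresponding eigenvectors. This proves the claim. A direction with the claimed property can be found by diagonalizing the Hessian form on $W$ with symmetric Gaussian elimination.

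To choose the move, consider
\[\Psi(y)=\frac{\Phi(y)}{\Phi(x)}+n^{-3}\sum_{e\in H}y_e(1-y_e).\]
This function is non-negative and $\Psi(x)\le1+1/n$. We show that it never increases. Normalize $\delta$ to unit length, and choose its sign so that the first derivative of $\Psi$ along $\delta$ is non-positive. Move to $y+\sigma\delta$, where $\sigma$ is the largest number in $(0,\epsilon n^{-5}]$ that keeps the point in the cube, and $\epsilon$ is a small absolute constant.

On this segment, the first three derivatives of $\ln\varphi$ have absolute values $O(\sqrt n)$, $O(1)$, and $O(1)$, for every test $\varphi$. Hence each test changes by at most a constant factor, and the third derivative of $\Psi$ has absolute value $O(n^{3/2})$. By Taylor's theorem,
\[\Psi(y+\sigma\delta)\le\Psi(y)-n^{-3}\sigma^2+O(n^{3/2})\sigma^3\le\Psi(y)-n^{-3}\sigma^2/2.\]
Every move either makes a live coordinate integral or decreases $\Psi$ by $\Omega(n^{-13})$. After polynomially many moves, we reach an integral point $Y$ with $\Phi(Y)/\Phi(x)=\Psi(Y)\le1+1/n$.
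\end{proof}

Let $h=\lfloor n/2\rfloor$, and let $x\in[0,1]^{\A\times\G}$ have all row and column sums equal to $h$. We regard $x$ as a fractional allocation for the first $h$ rounds and interpolate linearly in the other rounds. That is, for $t\in[n-1]$ we put
\[\lambda_t=\frac th,\quad\pi^t=\lambda_tx\quad\text{if }t\le h,\qquad\quad\lambda_t=\frac{n-t}{n-h},\quad\pi^t=1-\lambda_t(1-x)\quad\text{if }t\ge h,\]
where the operations are entrywise. In both cases,
\begin{equation}\label{eq:plan}
\pi_j^t-\pi_i^t=\lambda_t(x_j-x_i)\qquad\text{and}\qquad\pi^t_{jg}(1-\pi^t_{jg})\le\lambda_t.
\end{equation}

\begin{lemma}\label{lem:round}
There is an absolute constant $C_2$ for which the following holds. Given $x$ as above and a list of at most $9n^3$ triples $(j,t,a)\in\A\times[n-1]\times[-1,1]^\G$, one can compute in polynomial time a Latin square whose deviations $d_j^t=\one_{B_j^t}-\pi_j^t$ satisfy:
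\begin{enumerate}
\item[(i)] $|f\cdot d_j^t|\le11L^2$ for all $j$, all $t\in[n-1]$, and every $j$-monotone vector $f$;
\item[(ii)] $|a\cdot d_j^t|\le C_2(\sqrt{\lambda_tL}\,\|a\|+L)$ for every triple in the list.
\end{enumerate}
\end{lemma}

\begin{proof}
For an interval $I$ of rounds, let $\tau_t(I)=|I\cap[t]|/|I|$. We maintain a partition of $[n]$ into intervals, together with a partition of $\A\times\G$ into one $|I|$-regular graph $H(I)$ for each interval $I$. We start with the single interval $[n]$.

While some interval $I$ has more than one round, we divide it into the interval $I'$ of its first $\lfloor|I|/2\rfloor$ rounds and the interval $I''$ of the remaining ones. We apply Lemma~\ref{lem:split} to $H(I)$, with the tests specified below. Edges rounded to $1$ go to $I'$, and the others go to $I''$. The starting point is $x$ in the first split and the constant vector $|I'|/|I|$ in every later split. After $n-1$ splits, all the graphs are perfect matchings, and they form a Latin square.

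We track matrices $\hat\pi^t$ during this process. For an edge $e\in H(I)$, put $\hat\pi_e^t=\tau_t(I)$, except while $I$ is being split, when we put
\[\hat\pi_e^t=y_e\tau_t(I')+(1-y_e)\tau_t(I'').\]
At the beginning of the first split, $\hat\pi^t=\pi^t$. At the beginning of any later split, the two definitions agree. At the end of the process, $\hat\pi_j^t=\one_{B_j^t}$.

The split of $I$ affects $\hat\pi^t$ only if $I$ contains both $t$ and $t+1$. There are at most $L$ such splits. Each of them changes the sum of $\hat\pi_j^t$ on a prefix of the ranking of $j$ by at most $11L$. This proves (i).

For a triple $(j,t,a)$ with $a\ne0$, let $\theta_0=\min\{1,\sqrt{L/\lambda_t}/\|a\|\}$. For both $\theta=\theta_0$ and $\theta=-\theta_0$, consider
\[\varphi=\prod_{g\in\G}\left(\frac{1+\hat\pi^t_{jg}(\exp(\theta a(g))-1)}{1+\pi^t_{jg}(\exp(\theta a(g))-1)}\right)^{1/6}.\]
In every split, $\varphi$ is a test as a function of $y$. Indeed, $|\theta a(g)|\le1$, so each numerator has a logarithmic derivative of absolute value at most $\exp(1)-1<2$. Let $\Phi$ be the sum of these tests and the constant test $1$.

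Initially $\Phi\le18n^3+1$, and all the splits together multiply it by at most $(1+1/n)^{n-1}<3$. So at the end, every test satisfies $\ln\varphi\le O(L)$. This means that
\[\theta\,a(B_j^t)\le\sum_g\ln\big(1+\pi^t_{jg}(\exp(\theta a(g))-1)\big)+O(L)\le\theta\,a\cdot\pi_j^t+\theta^2\lambda_t\|a\|^2+O(L).\]
For the second inequality, apply $\exp(z)\le1+z+z^2$, valid for $|z|\le1$, to a centered Bernoulli variable multiplied by $\theta a(g)$, and use \eqref{eq:plan}. Hence $|a\cdot d_j^t|\le\theta_0\lambda_t\|a\|^2+O(L)/\theta_0$, which gives (ii).
\end{proof}

\subsection{The Algorithm and Its Analysis}
Let $\eta=1/600$, and let $K$ be an integer that is sufficiently large in terms of $C_1$ and $C_2$. We prove Theorem~\ref{thm:latin} with
\[c=2KL^2+2.\]
For $t\in[n-1]$, let $r_t=\lceil KL^2/\lambda_t\rceil$, so that $KL^2\le\lambda_tr_t\le c/2$. Round $t$ is \emph{active} if $r_t\le n/2$.

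One more ingredient is needed. A swap helps agent $i$ only if agent $j$ holds good items that $i$ lacks, and $i$ holds bad items that $j$ lacks. We ensure this by giving each agent $j$ a random \emph{signature} $\xi_j\in\{-1,0,1\}^\G$. Pair the items in positions $(1,2),(3,4),\dots$ of her ranking. Each pair gets the entries $(1,-1)$ or $(-1,1)$, uniformly and independently over all pairs and agents. An unpaired last item gets $0$. The entries of $\xi_j$ sum to zero, and $|f\cdot\xi_j|\le1$ for every $j$-monotone $f$.

For an active round $t$ and distinct agents $i,j$, we use the following notation, in which the dependence on $(t,i,j)$ is suppressed. Let $r=r_t$, $w=w_i^r$, $f=f_{ij}^r$, and $a=w-f$. Let $U^+$ and $U^-$ be the first $r$ and the last $r$ items in the ranking of $i$, and let
\[X^+=\{g\in U^+:\xi_j(g)=1,\ \xi_i(g)=-1\},\qquad X^-=\{g\in U^-:\xi_i(g)=1,\ \xi_j(g)=-1\}.\]
The signatures are \emph{good} if, for all such $(t,i,j)$,
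\begin{equation}\label{eq:good}
|a\cdot\xi_j|\le6\sqrt L\,\|a\|,\qquad|X^+|\ge r/8,\qquad|X^-|\ge r/8.
\end{equation}
Algorithm~\ref{alg:main} puts the pieces together.

\begin{algorithm}[!ht]
\KwIn{Vectors $u_i\in\R^\G$ for $i\in\A$}
\KwOut{A Latin square}
Compute the vectors $z_i$ and $f_{ij}^r$ of Lemma~\ref{lem:scores}\;
Draw signatures $(\xi_j)_{j\in\A}$ until they are good\;
$\bar z\gets\frac1n\sum_jz_j$ and $\bar\xi\gets\frac1n\sum_j\xi_j$\;
$x_j\gets\frac hn\one_\G+\eta(z_j-\bar z)+\frac18(\xi_j-\bar\xi)$ for all $j\in\A$\;
\For{every active round $t$ and all distinct agents $i,j$}{
Add $(j,t,a)$ to the list\;
Add $(k,t,\one_U)$ to the list for all $k\in\{i,j\}$ and $U\in\{U^+,U^-,X^+,X^-\}$\;
}
Return the Latin square of Lemma~\ref{lem:round} for $x$ and the list\;
\caption{Computing a Latin square with almost envy-free prefixes}\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:time}
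Algorithm~\ref{alg:main} is well defined and runs in expected polynomial time.
\end{lemma}

\begin{proof}
The scores have equal sums and the signatures sum to zero, so every row of $x$ sums to $h$. Subtracting the averages makes every column sum to $h$. The entries lie in $[0,1]$, since $1/3\le h/n\le1/2$ and $\eta+1/4\le1/3$. The list has at most $9n^3$ triples.

By Hoeffding's inequality, the first condition in \eqref{eq:good} fails with probability at most $2\exp(-9L)$. Each of $|X^+|$ and $|X^-|$ has mean at least $(r-2)/4$ and depends on at most $2r$ independent signs, each of which changes it by at most $1$. By the bounded differences inequality, it is smaller than $r/8$ with probability at most $\exp(-r/256)$. As $r\ge KL^2$, a union bound shows that the signatures are good with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:active}
Consider an active round $t$ and distinct agents $i,j$. Let $\rho=\lambda_tr_t$, $P_0=B_j^t\setminus B_i^t$, and $Q_0=B_i^t\setminus B_j^t$. Then both $|P_0\cap U^+|$ and $|Q_0\cap U^-|$ lie between $\rho/50$ and $2\rho$, and
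\[w(P_0)-w(Q_0)\le\rho/50.\]
\end{lemma}

\begin{proof}
We omit the index $t$. The sets $U^\pm$ and $X^\pm$ have at most $r$ items, and $L\le\rho/K$. So for each of these sets $U$ and for $k\in\{i,j\}$, Lemma~\ref{lem:round}(ii) gives
\[|d_k(U)|\le C_2(\sqrt{\rho L}+L)\le\rho/2400,\]
provided that $K$ is large enough. For $g\in X^+$, we have $x_{jg}-x_{ig}\ge1/4-\eta\ge1/6$. By \eqref{eq:plan} and \eqref{eq:good},
\[|P_0\cap U^+|\ge|B_j\cap X^+|-|B_i\cap X^+|\ge\frac\rho{48}-\frac{2\rho}{2400}=\frac\rho{50}.\]
The same argument with $X^-$ gives $|Q_0\cap U^-|\ge\rho/50$.

For the upper bounds, let $U\in\{U^+,U^-\}$ and $k\in\{i,j\}$. If $t\le h$, the entries of $\pi$ are at most $\lambda$, so $|U\cap B_k|\le2\rho$. If $t\ge h$, they are at least $1-\lambda$, so $|U\setminus B_k|\le2\rho$. In either case, $P_0$ and $Q_0$ have at most $2\rho$ items each in $U$.

For the last claim, let $\tilde d_k=d_k+\lambda\xi_k/8$. By \eqref{eq:plan} and the definition of $x$, we have $\one_{B_j}-\one_{B_i}=-\lambda\eta(z_i-z_j)+\tilde d_j-\tilde d_i$. Since $w=f+a$,
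\[w(P_0)-w(Q_0)=-\lambda\eta\,w\cdot(z_i-z_j)+a\cdot\tilde d_j+f\cdot\tilde d_j-w\cdot\tilde d_i.\]
The vector $f$ is $j$-monotone and $w$ is $i$-monotone. Hence each of the last two terms is at most $11L^2+1$ by Lemma~\ref{lem:round}(i). Let $\alpha=\sqrt\lambda\,\|a\|$. The first term is at most $6\eta\rho-\eta\alpha^2/(C_1L)$ by Lemma~\ref{lem:scores}. The second is at most $(C_2+1)(\sqrt L\,\alpha+L)$ by Lemma~\ref{lem:round}(ii) and \eqref{eq:good}. For every $\alpha$,
\[(C_2+1)\sqrt L\,\alpha-\frac{\eta\alpha^2}{C_1L}\le\frac{C_1(C_2+1)^2}{4\eta}L^2.\]
Thus $w(P_0)-w(Q_0)\le\rho/100+C_3L^2$, where $C_3$ depends only on $C_1$ and $C_2$. This is at most $\rho/50$ when $K\ge100C_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latin}]
By Lemma~\ref{lem:time}, it remains to verify \eqref{eq:goal}. Fix $t\in[n]$ and agents $i,j$, and let $P_0=B_j^t\setminus B_i^t$ and $Q_0=B_i^t\setminus B_j^t$. These sets have the same size. We need $P\subseteq P_0$ and $Q\subseteq Q_0$ with $|P|=|Q|\le c$ and
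\begin{equation}\label{eq:rest}
u_i(P_0\setminus P)\le u_i(Q_0\setminus Q).
\end{equation}
If $|P_0|\le c$, take $P=P_0$ and $Q=Q_0$. So assume that $|P_0|>c$. Then $i\ne j$ and $t<n$. Moreover, $2\lambda_tr_t\le c<\min\{t,n-t\}\le\lambda_tn$, so round $t$ is active and Lemma~\ref{lem:active} applies.

Using the ranking of $i$, list $P_0$ from best to worst as $g_1,g_2,\dots$, and list $Q_0$ from worst to best as $g'_1,g'_2,\dots$. Let $P$ and $Q$ consist of the first $c$ items of these lists. If $u_i(g_c)\le u_i(g'_c)$, then no item of $P_0\setminus P$ is worth more than any item of $Q_0\setminus Q$, and \eqref{eq:rest} holds.

Otherwise, $w(g_k)\ge w(g'_k)$ for all $k\le c$. If $w\ne0$, then $w$ equals $1$ on $U^+$ and $0$ on $U^-$. By Lemma~\ref{lem:active}, at least $\rho/50$ of the differences $w(g_k)-w(g'_k)$ with $k\le c$ are then equal to $1$. So $w(P)-w(Q)\ge\rho/50\ge w(P_0)-w(Q_0)$, that is,
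\[w(P_0\setminus P)\le w(Q_0\setminus Q).\]
This also holds when $w=0$. Finally, since $c\ge2\rho$, the set $P_0\setminus P$ avoids $U^+$ and the set $Q_0\setminus Q$ avoids $U^-$. Hence the truncation \eqref{eq:trunc} can only raise values in the first set and only lower values in the second. The two sets have the same size, so \eqref{eq:rest} follows.
\end{proof}

\section{Can Such Matchings Also Be Efficient?}\label{sec:eff}
A repeated matching with $T$ rounds is \emph{Pareto-efficient} if no other one with $T$ rounds gives every agent at least the same value and some agent more. \citet{CN24} ask how this notion interacts with EF1 and swapEF. For general valuations, it is incompatible with both. Let $T$ be even and consider two agents with the same valuation. One item is worthless. The other is worth $0$ in its first $T/2$ uses and $1$ in each later use. At most one agent can have positive value, so Pareto-efficiency requires that one agent get this item in all rounds. The outcome is neither EF$c$ nor $c$-swapEF for any $c<T/2$.

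In the rest of this section, we therefore consider constant valuations. We use the following stronger notion of efficiency, which also rules out improvements by lotteries.

\begin{definition}[fPO]
Under constant valuations, a doubly stochastic matrix $x$ is \emph{fractionally Pareto-efficient (fPO)} if no doubly stochastic $x'$ satisfies $v_i\cdot x'_i\ge v_i\cdot x_i$ for all $i$, with at least one strict inequality. A repeated matching is fPO after round $t$ if the matrix with entries $N(A_i(t),g)/t$ is fPO.
\end{definition}

\subsection{Counting Swaps}
Even for constant valuations, fPO cannot be added to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:linear}
Let $n$ be a multiple of $8$ and let $T=n^2$. There is an instance with goods and constant valuations in which every repeated matching that is fPO after round $T$ and $c$-swapEF after each of the first $T$ rounds has $c\ge n/64$.
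\end{theorem}

\begin{proof}
There is one gold item and there are $n/4$ silver items. The other items are worthless. Every agent has value $1$ for silver. Half of the agents are \emph{eager} and have value $3T$ for gold. The others are \emph{modest} and have value $2T$ for gold. Suppose that a repeated matching as in the statement has $c<n/64$.

After round $T$, some agent has at least $n$ copies of gold. An agent without gold would still envy her after $c$ swaps, so every agent has gold. Since $n/2>n/4+1$, some modest agent also has a worthless item. Suppose that an eager agent has a copy of silver. She could give it to this modest agent in exchange for a fraction $1/(2T)$ of a copy of gold and a fraction $1-1/(2T)$ of a worthless copy. The modest agent would be indifferent and the eager agent would gain, contradicting fPO. So eager agents never get silver.

Now consider round $t=n/8$. At most $n/8$ agents have gold, and together they hold at most $tn/8$ of the $tn/4$ copies of silver. Hence some modest agent without gold has at least $t/4=n/32$ copies of silver. Some eager agent has only worthless items. Removing her envy for that modest agent takes at least $n/64$ swaps, a contradiction.
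\end{proof}

\subsection{Measuring the Amount of Envy}
The envy used in the last step of this proof is tiny compared to the value of gold. This suggests measuring the envy of agent $i$ against her range $R_i=\max_gv_i(g)-\min_gv_i(g)$. We prove matching upper and lower bounds for this measure.

\begin{theorem}\label{thm:upper}
Every instance with constant valuations has an infinite repeated matching that, after every round $t$, is fPO and satisfies
\[v_i(A_j(t))-v_i(A_i(t))\le(2+\log_2t)R_i\qquad\text{for all }i,j\in\A.\]
\end{theorem}

\begin{proof}
By \citet{HZ79}, there are prices $p\in\R^\G$ and an fPO doubly stochastic matrix $x$ such that each row $x_i$ maximizes $v_i\cdot y$ over the probability vectors $y$ with $p\cdot y\le1$. Every doubly stochastic matrix $x''$ whose support is contained in that of $x$ is fPO as well. Indeed, if $x'$ dominated $x''$, then $x+\epsilon(x'-x'')$ would dominate $x$ for small $\epsilon>0$.

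Sort the items by non-increasing price. A \emph{rounding} of a matrix is an integer matrix in which every entry, every column sum, and every sum over a prefix of a row is the floor or the ceiling of its original value. Every matrix has a rounding, by the integrality of network flows (see \citealp{BCKM13}).

Fix an integer $m\ge1$. Let $N^0=0$ and let $N^{2^m}$ be a rounding of $2^mx$. Recursively, if $t$ is the midpoint of a dyadic interval $[t_1,t_2]$ of length at least $2$, let $N^t$ be a rounding of $(N^{t_1}+N^{t_2})/2$. Then $N^{t_1}\le N^t\le N^{t_2}$, and all row and column sums of $N^t$ equal $t$. The differences $N^t-N^{t-1}$ are therefore perfect matchings in the support of $x$. The resulting repeated matching is fPO after each of its $2^m$ rounds.

Let $E(t)$ be the largest absolute sum over a prefix of a row of $N^t-tx$. We have $E(0)=0$ and $E(2^m)\le1$. At a midpoint we round half-integers, so $E(t)\le(E(t_1)+E(t_2)+1)/2$. This gives $E(2^k)\le1$ for all $k\le m$, and then $E(t)\le1+k/2$ for $2^k\le t\le2^{k+1}\le2^m$. Thus $2E(t)\le2+\log_2t$.

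Fix an agent $i$. By linear programming duality, there are $\alpha\ge0$ and $\beta\in\R$ with $v_i(g)\le\alpha p_g+\beta$ for all $g$ and $v_i\cdot x_i=\alpha+\beta$. Define
\[\phi(g)=\min\big\{\alpha p_g+\beta,\ \max_{g'}v_i(g')\big\}.\]
Then $\phi\ge v_i$, and $\phi\cdot x_j\le\alpha+\beta=v_i\cdot x_i\le\phi\cdot x_i$ for every agent $j$. Taking $j=i$ shows that $\phi=v_i$ on the support of $x_i$. Also, $\phi$ is monotone in the price and has range at most $R_i$. The rows of $N^t-tx$ sum to zero, so $|\phi\cdot(N_j^t-tx_j)|\le E(t)R_i$ for all $j$. Hence
\[v_i(A_j(t))-v_i(A_i(t))\le\phi\cdot N_j^t-\phi\cdot N_i^t\le2E(t)R_i.\]
We have found repeated matchings of arbitrary length with the required properties. Only finitely many matchings are available in each round, so K\H{o}nig's lemma gives an infinite one.
\end{proof}

The lower bound uses the following classical result.

\begin{theorem}[\citealp{S72}]\label{thm:schmidt}
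There is a constant $\kappa>0$ such that, for any $N$ points in $[0,1]^2$, the number of points in some box $[0,\alpha]\times[0,\beta]$ differs from $\alpha\beta N$ by at least $\kappa\log N$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every sufficiently large $T$, there is an instance with at most $T^{1/3}$ agents and constant valuations in $[0,1]$ with the following property. In every repeated matching that is fPO after round $T$, some agent has envy $\Omega(\log T)$ after one of the first $T$ rounds.
\end{theorem}

\begin{proof}
Let $n\ge8$ be the largest even integer with $n^3\le T$. Number both the agents and the items $0,\dots,n-1$. For $k\in[n-1]$, let $F_k=1/2+(k-n/2)/n^2$. Define \emph{base values} $p_0,\dots,p_{n-1}$ by $p_{n/2}=1$ and
\begin{equation}\label{eq:base}
(1-F_k)p_{k-1}+F_kp_k=0\qquad\text{for }k\in[n-1].
\end{equation}
Their signs alternate. Since $F_{n-k}=1-F_k$, we have $p_{n-1-k}=-p_k$, so the base values sum to zero. For $0\le l<n/2$,
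\[1\ge|p_{n/2+l}|=\prod_{s=1}^l\frac{1-2s/n^2}{1+2s/n^2}\ge1-\frac{2l(l+1)}{n^2}\ge\frac12.\]
In particular, $|p_k-p_{k-1}|\ge1$ for all $k\in[n-1]$.

Agent $0$ has value $p_g$ for every item $g$. Agent $k\ge1$ has value $p_g$ for $g\in\{k-1,k\}$, and the \emph{reduced} value $p_g-1/T$ for every other item. These values lie in $[-2,1]$. Adding $2$ and dividing by $3$ moves them into $[0,1]$, preserves fPO, and divides all envy by $3$. So we can work with the values as defined.

For $\theta\in\{0,\dots,n-1\}$, let $M_\theta$ be the matching in which agent $0$ gets item $\theta$, and agent $k\ge1$ gets item $k$ if $\theta<k$ and item $k-1$ otherwise. These are exactly the matchings in which nobody gets a reduced value.

Consider a repeated matching that is fPO after round $T$ and whose envy never exceeds $b-1$ in the first $T$ rounds, where $1\le b\le n/8$. It suffices to show that $b=\Omega(\log n)$. The reductions lower the value of any bundle by at most $1$, so the base values of any two bundles differ by at most $b$. These base values sum to zero. Hence
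\begin{equation}\label{eq:balanced}
|p(A_k(t))|\le b\qquad\text{for all agents $k$ and all }t\le T.
\end{equation}

We first show that every round uses one of the matchings $M_\theta$. For $k\in[n-1]$, define $F_k'$ by $(1-F_k')p_{k-1}+F_k'p_k=p(A_k(T))/T$. By \eqref{eq:base} and \eqref{eq:balanced}, $|F_k'-F_k|\le b/T<1/(2n^2)$. So $0<F_1'<\dots<F_{n-1}'<1$. Consider the lottery over the matchings $M_\theta$ with $\Pr[\theta<k]=F_k'$. It gives each agent $k\ge1$ the same base value per round as the repeated matching. The same holds for agent $0$, because the total base value is fixed. The lottery never gives a reduced value. By fPO, neither does the repeated matching.

Let $M_{\theta_s}$ be the matching in round $s$, and let $n_k(t)$ be the number of rounds $s\le t$ with $\theta_s<k$. By \eqref{eq:base}, $p(A_k(t))=(n_k(t)-tF_k)(p_k-p_{k-1})$. So \eqref{eq:balanced} gives $|n_k(t)-tF_k|\le b$ for all $k\in[n-1]$. Subtracting $n_1(t)$ from $n_{k+1}(t)$, we get
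\begin{equation}\label{eq:box}
\Big|\,\big|\{s\le t:1\le\theta_s\le k\}\big|-\frac{tk}{n^2}\Big|\le2b\qquad\text{for }0\le k\le n-2\text{ and }0\le t\le T.
\end{equation}
Now take the points $(s/n^2,\theta_s/(n-2))$ for all $s\le n^2$ with $1\le\theta_s\le n-2$. By \eqref{eq:box}, their number $N$ satisfies $|N-(n-2)|\le2b$, so $N\ge n/2$. For $\alpha,\beta\in[0,1]$, apply \eqref{eq:box} with $t=\lfloor\alpha n^2\rfloor$ and $k=\lfloor\beta(n-2)\rfloor$. The number of points in $[0,\alpha]\times[0,\beta]$ is within $2b+2$ of $\alpha\beta(n-2)$, and hence within $4b+2$ of $\alpha\beta N$. By Theorem~\ref{thm:schmidt}, $4b+2\ge\kappa\log(n/2)$.
\end{proof}

\section{Open Problems}\label{sec:open}
The main remaining question is the right order of $c$ in Theorem~\ref{thm:main}. Can history dependence force $c$ to grow with $n$, or does a constant suffice? An improvement to $O(\log n)$ would already need new ideas in two places: our margin is shared among logarithmically many scales, and each of logarithmically many splits adds a logarithmic error. On the side of efficiency, Theorems~\ref{thm:upper} and~\ref{thm:lower} are tight in terms of $T$. What is the best bound in terms of $n$ alone? Does the lower bound survive if fPO is weakened to Pareto-efficiency? Finally, when values can only decrease with use, can a guarantee like that of Theorem~\ref{thm:main} be combined with approximate Pareto-efficiency after every round?

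\end{document}
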